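# A SHARP KERNEL SCALE THRESHOLD FOR LOCAL MAXIMA IN ALPHA DIVERGENCE POINT-SET MATCHING UNDER TRANSLATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alpha divergence matching model of Chen and Gui is a concave problem when the transformation is fixed. We determine how far this good behavior extends when the kernel is Gaussian with scale $\sigma$ and the transformation is an unknown translation. Let the two point-sets have diameters at most $D_X$ and $D_Y$, and put $\sigma_*^2=\frac12\big(D_X^2/\alpha+D_Y^2/(1-\alpha)\big)$. For $\sigma\ge\sigma_*$ the matching energy is strictly log-concave. For every $\sigma<\sigma_*$ we construct planar sets of $O(k)$ unit-weight points whose energy has at least $2^k$ local maxima. On the same sets, kernel correlation and quadratic mass transport each have exactly one local optimum. The maxima have relative depth $2^{-O(k)}$. Exponentially small depth is unavoidable, and no such example exists on the line. The construction also shows that, for rational $\alpha$ and $\sigma<\sigma_*$, maximizing the planar energy to exponential accuracy is NP-hard.

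## 1. Introduction.

A point-set registration method estimates two unknowns, a correspondence and a transformation. Most methods update them alternately. The result then depends on the local optima of the energy that remains after the correspondence is optimized out. For the quadratic Monge-Kantorovich (MK) cost between normalized measures, this energy is a paraboloid in the translation. For the kernel correlation (KC) of Tsin and Kanade [15], it is a Gaussian mixture.

Chen and Gui [4] introduced the alpha divergence matching (alpha-D) model, which generalizes KC and tends to the MK problem as the kernel scale grows. They proved that their block coordinate method finds an optimal correspondence for a fixed transformation [4, Theorem 4.5]. About the transformation they make two empirical observations. Approximate preservation of mass reduces the number of local optima [4, Section 1], and many local optima appear when the kernel scale is small [4, Section 5]. In this paper we find the exact scale at which uniqueness of the local optimum can fail. Immediately below it, the worst case is already exponential.

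Fix $0<\alpha<1$ and write $\beta=1-\alpha$. Let $X=\{x_i\}_{i=1}^m$ and $Y=\{y_j\}_{j=1}^n$ be point-sets in $\mathbb R^d$ with positive weights $P_i$ and $Q_j$. For a translation $t$, let

$$L(\Gamma^+,\Gamma^-,t)=\sum_{i,j}(\gamma^+_{ij})^\alpha(\gamma^-_{ij})^\beta e^{-|x_i+t-y_j|^2/\sigma^2},\qquad E(t)=\max_{\Gamma^+,\Gamma^-}L(\Gamma^+,\Gamma^-,t).$$

The maximum is over nonnegative matrices with $\sum_j\gamma_{ij}^+=P_i$ and $\sum_i\gamma^-_{ij}=Q_j$. The KC energy of unit-weight sets is $\sum_{i,j}e^{-|x_i+t-y_j|^2/\sigma^2}$, up to normalization.

We count local maxima in a way that records their depth. For $0<\zeta\le1$, let $\mathcal N_\zeta$ be the largest number, over all levels $E_0>0$, of connected components of $\{E>E_0\}$ on which $E$ reaches $E_0+\zeta\max E$. Since $E$ is continuous and vanishes at infinity, each such component contains a local maximizer.

**Theorem 1.1.** *Fix $\alpha,\sigma$ and $D_X,D_Y>0$, and let*
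$$\Theta=\frac1{2\sigma^2}\Big(\frac{D_X^2}{\alpha}+\frac{D_Y^2}{\beta}\Big).$$
*Consider point-sets with $\operatorname{diam}X\le D_X$ and $\operatorname{diam}Y\le D_Y$. The constant $C$ below depends only on $\alpha,\sigma,D_X,D_Y$.*

*(a) If $\Theta\le1$, then $\log E$ is strictly concave, in every dimension and for all weights.*

*(b) If $\Theta>1$, then for every large $k$ there are unit-weight sets $X,Y\subset\mathbb R^2$, each with at most $Ck$ distinct points, such that $\mathcal N_\zeta\ge2^k$ for $\zeta=2^{-Ck}$. The KC energy of these sets is strictly log-concave.*

*(c) If $d=1$, then $\mathcal N_\zeta\le Cmn\log(2/\zeta)$ for all weights and all $\zeta$.*

As in [4], the two cardinalities may differ. Part (a) is the usual variance test for log-concavity. The main result is (b), which shows that (a) is sharp for every $\alpha$ and every pair of diameters. It also shows that optimizing the correspondence can create exponentially many local maxima where KC and MK have only one. By (c), the plane is the lowest dimension for such an example.

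**Theorem 1.2.** *Fix $\sigma=1$, a rational $\alpha$, and $D_X,D_Y$ with $\Theta>1$. Given unit-weight sets $X,Y\subset\mathbb Q^2$ within these diameter bounds and rationals $E_0<E_1$, all written in binary, it is NP-hard to distinguish $\max E\ge E_1$ from $\max E\le E_0$.*

We briefly review the related works. The alpha-D problem is now regarded as unbalanced transport with Kullback-Leibler penalties [5, 10]. For $\alpha=1/2$, the quantity $\sum P_i+\sum Q_j-2E$ is the squared Gaussian Hellinger-Kantorovich distance of [10], up to the unit of length. Both theorems therefore apply to that distance. Entropic variants are in current use for registration [17].

The closest worst-case results concern other energies under translation. For least-squares partial matching of $m$ points into $n$ points, Rote [13] proved that a line of translations meets at most $m(n-m)+1$ regions of constant matching. Ben-Avraham et al. [2] gave the lower bound $\Omega(m^2(n-m)^2)$ for the number of regions in the plane. They also note that the closest point energy has $O(m^2n^2)$ pieces there. Bringmann et al. [3] showed that the unit-weight earth mover's distance can have quadratically many minima on the line. They also minimize it in polynomial time for the $L_1$ and $L_\infty$ norms in fixed dimension. All these counts are polynomial, and we know of no earlier lower bound for the alpha-D model. For bounds on the number of modes of Gaussian mixtures, see [11].

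Our construction uses a known combinatorial device. Zadeh [16] found a network whose minimum cost has exponentially many breakpoints as a function of the flow value; compare the Klee-Minty shadows in [8]. Disser and Skutella [6] encoded PARTITION with two such networks. Pardalos and Vavasis [12] showed that one concave direction makes quadratic programming NP-hard. The new step is to realize such a network by unit-weight points in the plane, at any $\Theta>1$. Two heavy clusters turn a translation into a flow and almost cancel the curvature of the Gaussian. A small self-similar cluster between them carries the flow.

Section 2 recalls duality, and Section 3 proves parts (a) and (c). Section 4 gives the construction. Section 5 deduces (b) and Theorem 1.2 and discusses the block coordinate method. Two elementary lemmas are proved in the appendices. From now on we rescale so that $\sigma=1$.

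## 2. Background & primal-dual formulation.

Call $(\phi,\psi)$ *feasible* if $\phi_i+\psi_j\ge-|x_i-y_j|^2$ for all $i,j$. Call a pair $(i,j)$ *tight* if equality holds. Feasibility does not involve $t$. Put

$$\Psi_{\phi,\psi}(t)=-|t|^2+\alpha\log\sum_iP_ie^{(\phi_i-2t\cdot x_i)/\alpha}+\beta\log\sum_jQ_je^{(\psi_j+2t\cdot y_j)/\beta}.$$

**Lemma 2.1.** *(i) If $(\phi,\psi)$ is feasible, then $\log E\le\Psi_{\phi,\psi}$.*

*(ii) For each $t$ there are a feasible $(\phi,\psi)$ and a matrix $\pi\ge0$, supported on tight pairs, with total mass $e^{|t|^2}E(t)$ and with row and column sums*
$$\mu_i=P_ie^{(\phi_i-2t\cdot x_i)/\alpha},\qquad \nu_j=Q_je^{(\psi_j+2t\cdot y_j)/\beta}.$$
*In particular, $\log E(t)=\Psi_{\phi,\psi}(t)$.*

*(iii) If $\pi\ge0$ has total mass one and positive marginals $\mu,\nu$, then*
$$\log E(t)\ge-\sum\pi_{ij}|x_i+t-y_j|^2-\alpha\sum\mu_i\log\frac{\mu_i}{P_i}-\beta\sum\nu_j\log\frac{\nu_j}{Q_j}.$$

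*Proof.* Each term of $L$ is at most
$$e^{-|t|^2}\big(\gamma^+_{ij}e^{(\phi_i-2t\cdot x_i)/\alpha}\big)^\alpha\big(\gamma^-_{ij}e^{(\psi_j+2t\cdot y_j)/\beta}\big)^\beta,$$
so (i) follows from Hölder's inequality. Part (ii) is the discrete duality of [4, Lemma E.1 and Eqs. (108), (110)], applied to the kernel multiplied by $e^{|t|^2}$. For (iii), take $\gamma^+_{ij}=P_i\pi_{ij}/\mu_i$ and $\gamma_{ij}^-=Q_j\pi_{ij}/\nu_j$, and apply Jensen's inequality. ∎

## 3. Theoretical discussion: Concavity, matching on the line.

### 3.1. Large kernel scales.

*Proof of Theorem 1.1(a).* The second derivative of $\Psi_{\phi,\psi}$ in a unit direction $e$ is
$$-2+\tfrac4\alpha\operatorname{Var}(e\cdot x)+\tfrac4\beta\operatorname{Var}(e\cdot y),$$
where the variances refer to the normalized weights $\mu$ and $\nu$. They are at most $D_X^2/4$ and $D_Y^2/4$, so the second derivative is at most $2(\Theta-1)\le0$. On every line, $\Psi_{\phi,\psi}$ is thus concave and analytic, and it tends to $-\infty$ at both ends. Hence it is strictly concave. By Lemma 2.1, $\log E$ is the minimum of these functions, and the minimum is attained at each point. So $\log E$ is strictly concave. ∎

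### 3.2. The line.

Let $x_1<\dots<x_m$ and $y_1<\dots<y_n$. For each $t$, choose $\phi,\psi,\pi$ as in Lemma 2.1(ii).

**Lemma 3.1.** *The real line splits into at most $2(m-1)(n-1)+1$ intervals on each of which the support of $\pi$ is constant.*

*Proof.* Normalize $\pi$ to mass one, and let $M_i,N_j$ be the partial sums of its marginals. Tight pairs cannot cross, so $\pi_{ij}$ is the length of $[M_{i-1},M_i]\cap[N_{j-1},N_j]$. The support is therefore determined by the signs of $M_i-N_j$ for $1\le i<m$ and $1\le j<n$. It suffices to show that each sign is nondecreasing in $t$.

Subtracting the constraints for $i$ and $i+1$, and likewise for $j$ and $j+1$, gives
$$\alpha\log\frac{\mu_{i+1}}{\mu_i}=\text{const}_i+2(x_{i+1}-x_i)(\bar y_i-t),$$
$$\beta\log\frac{\nu_{j+1}}{\nu_j}=\text{const}_j+2(y_{j+1}-y_j)(\bar x_j+t).$$
Here $\bar y_i$ lies between the last partner of $x_i$ and the first partner of $x_{i+1}$. The same holds for $\bar x_j$, with the two sets exchanged.

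Let $t<t'$, and mark the quantities at $t'$ by primes. Let $g,h$ be the increasing piecewise linear maps of $[0,1]$ that interpolate $g(M_i)=M_i'$ and $h(N_j)=N_j'$.

Suppose that $g(M_i)<h(M_i)$ and that $y_j$ is the last partner of $x_i$ at $t$. Then $M_i\le N_j$, so $M_i'<N_j'$. Hence the first partner of $x_{i+1}$ at $t'$ is at most $y_j$, and $\bar y_i'\le\bar y_i$. This gives $\mu'_{i+1}/\mu_{i+1}\le\mu_i'/\mu_i$, so $g$ is concave at $M_i$. In the same way, $g(N_j)<h(N_j)$ gives $\bar x_j'\ge\bar x_j$, so $h$ is convex at $N_j$.

Thus $g-h$ is concave on each component of $\{g<h\}$ and vanishes at its endpoints. No such component can exist, so $g\ge h$. Finally,
$$M_i'-N_j'\ge h(M_i)-h(N_j),$$
and the right side has the sign of $M_i-N_j$. ∎

*Proof of Theorem 1.1(c).* Translate the sets so that both contain $0$, and let $D=\max(D_X,D_Y)$. All local maximizers lie in $[-2D,2D]$.

Fix an interval from Lemma 3.1 that meets $[-2D,2D]$. On each connected component $\mathcal C$ of the support graph, tightness determines $(\phi,\psi)$ up to adding $(c,-c)$. The row and column masses of $\mathcal C$ are equal, and their $(\alpha,\beta)$ geometric mean does not depend on $c$. So on this interval
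$$E(t)=e^{-t^2}\sum_{\mathcal C}\Big(\sum_{i\in\mathcal C}A_ie^{-2tx_i/\alpha}\Big)^\alpha\Big(\sum_{j\in\mathcal C}B_je^{2ty_j/\beta}\Big)^\beta$$
with constants $A_i,B_j>0$.

The inner sums have positive real part for $|\operatorname{Im}t|<\pi\min(\alpha,\beta)/(4D)$. The right side is therefore holomorphic in a fixed neighborhood of $[-2D,2D]$. Termwise comparison with a real point of the interval bounds it there by $C\max E$. By Bernstein's theorem [14, Chapter 8], a polynomial of degree at most $C\log(2/\zeta)$ approximates it on $[-2D,2D]$ within $\frac13\zeta\max E$.

Every passage of $E$ from $E_0$ to $E_0+\zeta\max E$ inside the interval forces this polynomial to cross $E_0+\frac12\zeta\max E$. So there are at most $C\log(2/\zeta)$ passages in each interval. At most $2mn$ further passages involve more than one interval. ∎

## 4. Construction of planar point-sets.

Throughout this section $\Theta>1$. Exchanging $X$ and $Y$ if necessary, we assume $\alpha\le\beta$.

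Let $h=(h_1,\dots,h_k)$ be positive integers with $h_l\ge h_1+\dots+h_{l-1}$, and let $h'$ be another such sequence. Put
$$R=\Big\{\sum\pm h_l\Big\},\quad R'=\Big\{\sum\pm h_l'\Big\},\quad M=\sum(h_l+h_l'),\quad \ell=k+\log_2M.$$
Our goal is the following statement.

**Theorem 4.1.** *For large $k$ there are unit-weight sets $X,Y\subset\mathbb Q^2$ within the diameter bounds, each with at most $Ck$ distinct points, a number $\kappa>0$, and positive rationals $E_0,E_1$ with $E_1-E_0\ge2^{-C\ell}$, such that*

1. *$E(\kappa\tau,0)\ge E_1$ for every $\tau\in R\cap R'$;*
2. *$E(t)\le E_0$ whenever $t_1/\kappa$ is at distance at least $1/2$ from $R$ or from $R'$.*

*The KC energy of $X,Y$ is strictly log-concave. For rational $\alpha$, the data $X,Y,E_0,E_1$ can be computed in time polynomial in $\ell$.*

### 4.1. A flow network.

We use a variant of Zadeh's network. The *block* for $h$ has vertices $v_l^-,v_l^+$ for $0\le l\le k$. For each $l\ge1$ it has the four edges
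$$v_l^\pm\to v_{l-1}^-,\qquad v_{l-1}^+\to v_l^\pm.$$
Each of them has flow range $[-h_l/2,M]$ and unit cost $h_l$.

Join a source, denoted $-$, to $v_k^-$ of the block for $h$. Join $v_k^+$ of that block to $v_k^-$ of the block for $h'$. Join $v_k^+$ of the second block to a sink, denoted $+$. These three *connecting edges* have range $[-M,M]$ and cost zero.

We remove the capacities in the standard way [1]. Let the set $I$ of *nodes* consist of all vertices and all edges. An edge $e=(v\to v')$ with range $[\lambda_e,M]$ and flow $f_e$ gives two *arcs*:

- the arc $e\to v'$ carries $f_e-\lambda_e$, and its cost $C_{ev'}$ is the unit cost of $e$;
- the arc $e\to v$ carries $M-f_e$, and its cost is $C_{ev}=0$.

Set $s_e=M-\lambda_e$ and $s_v=\sum_{e\text{ into }v}\lambda_e-M\operatorname{outdeg}(v)$. Then $\sum s_i=0$ and $s_-=s_+=-M$. Flows of value $\tau$ correspond to nonnegative arc flows whose net outflow at node $i$ is
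$$s_i(\tau)=s_i+\tau(\mathbf 1_{i=-}-\mathbf 1_{i=+}).$$
Put
$$C_0=\sum(h_l^2+h_l'^2),\qquad G(\tau)=\frac{\operatorname{dist}(\tau,R)^2+\operatorname{dist}(\tau,R')^2}{k}.$$

**Lemma 4.2.** *(i) If $\tau\in R\cap R'$, some arc flow with net outflows $s(\tau)$ has cost $C_0+2\tau^2$.*

*(ii) If $|\tau|\le T$, there is $U\in\mathbb R^I$ with $\|U\|_\infty\le C(kM+T)$, with $U_j-U_i\le C_{ij}$ on every arc, and with*
$$\sum s_i(\tau)U_i\le-\big(C_0+2\tau^2+G(\tau)\big).$$

*Proof.* Consider a flow of value $\tau$ in the block for $h$. Let $r_l$ be the net flow leaving $v_l^-$ toward level $l-1$, so that $r_0=0$ and $r_k=\tau$. By conservation, the two edges from level $l$ into $v_{l-1}^-$ carry $r_{l-1}$ in total. So do the two edges from $v_{l-1}^+$ to level $l$.

Each of these four flows thus lies in $[-h_l/2,\ r_{l-1}+h_l/2]$. Since $r_l$ is the difference of two of them,
$$d_l:=h_l+r_{l-1}-|r_l|\ge0.$$
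The arc cost of the block is
$$\sum_l(2h_lr_{l-1}+2h_l^2)=\sum_lh_l^2+\tau^2+\sum_l\big[(h_l+r_{l-1})^2-r_l^2\big].$$
The $l$-th bracket equals $d_l(d_l+2|r_l|)\ge d_l^2$. Unfolding $r_l=\pm(h_l+r_{l-1}-d_l)$ gives $\operatorname{dist}(\tau,R)\le\sum d_l$. By Cauchy-Schwarz, every flow through both blocks costs at least $C_0+2\tau^2+G(\tau)$.

(i) Write $\tau=\sum\epsilon_lh_l$ with $\epsilon_l=\pm1$. Take $r_l=\epsilon_{l+1}\sum_{j\le l}\epsilon_jh_j$, where $\epsilon_{k+1}=1$. The growth condition on $h$ gives $d_l=0$. Put $(r_{l-1}+r_l)/2$ on the edges $v_l^-\to v_{l-1}^-$ and $v_{l-1}^+\to v_l^+$, and put $(r_{l-1}-r_l)/2$ on the other two. These values lie in the allowed ranges. Do the same in the second block.

(ii) The feasible values of $\tau$ form a compact interval $J$ containing $0$. For $\tau\in J$, use linear programming duality. Shortest path distances in the residual network give an optimal dual solution with $\|U\|_\infty\le|I|M$.

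Now let $\tau>\tau_1:=\max J$. Feasibility is equivalent to $\sum_{i\in A}s_i(\tau)\le0$ for every node set $A$ with no outgoing arc [1]. So some such $A$ satisfies $\sum_{i\in A}s_i(\tau)=\tau-\tau_1$. Take the dual solution $U$ for $\tau_1$ and replace it by $U-K\mathbf 1_A$. The arc inequalities persist, and $\sum s_i(\tau)U_i$ decreases by $K(\tau-\tau_1)$. On $[-T,T]$, the function $2\tau^2+G$ has Lipschitz constant at most $8(T+M)$. Hence $K=2|I|M+8(T+M)$ suffices. The case $\tau<\min J$ is the same. ∎

### 4.2. Placing the points.

Each node $i$ will receive one point $x_i$ and one point $y_i$. Call the source and sink *heavy*, and call the other $N_0=12k+7$ nodes *light*. We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 4.3.** *There are bounded points $\hat x_i,\hat y_i$, indexed by the light nodes, and an absolute constant $c>0$ with the following properties.*

1. *If $e$ is an edge, then $\hat x_e=\hat y_e$. The vectors $\hat y_v-\hat x_v$ of the vertices cancel in pairs.*
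2. *The number $|\hat x_i-\hat y_j|^2-\alpha|\hat x_i-\hat y_i|^2-\beta|\hat x_j-\hat y_j|^2$ is zero if $i\to j$ is an arc. It is at least $c\,25^{-k}$ for all other $i\ne j$.*
3. *If an edge $e$ has light endpoints $v,v'$, then $|\det(\hat x_e-\hat y_v,\ \hat x_e-\hat y_{v'})|\ge c\,25^{-k}$.*
4. *The connecting edges at the heavy nodes are placed at $\pm\frac72+\frac{\mathrm i}2$. Their light endpoints have $\hat y=\pm\frac{11}4$. All other $\hat x_i$ satisfy $|\operatorname{Re}\hat x_i|\le\frac{11}4$.*

The proof is in Appendix A. Next, put $S=2(a^2/\alpha+b^2/\beta)$ and
$$\Omega=\{(a,b):\ 0<2a<D_X,\ \ 0<2b<D_Y,\ \ 1<S<1/\beta\}.$$
This open set is nonempty because $\Theta>1$. This is the only use of that assumption.

**Lemma 4.4.** *For all large $k$ and all small $\xi>0$, there are $(a,b)$ in a fixed compact subset of $\Omega$ and positive integers $P,Q\le Ck$ such that*
$$Pe^{(2ab-a^2)/\alpha}=Qe^{-b^2/\beta}=:W,$$
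*and such that $p:=2W/(2W+N_0)$ satisfies $\xi\le pS-1\le2\xi$.*

The proof is in Appendix B. Note that $p>1/2$ and that $p$ is bounded away from $1$. Take $\xi=2^{-C_1\ell}$ with $C_1$ large, and set
$$Z_0=2W+N_0,\quad\chi=p\Big(\frac a\alpha+\frac b\beta\Big),\quad\varepsilon=\frac{pS-1}{2Z_0\chi^2},\quad\delta=\varepsilon^2,\quad\eta=\varepsilon^5.$$

**Convention.** In the rest of this section, $O(z)$ denotes a quantity bounded by $2^{C\ell}z$, and $c$ denotes a positive quantity with $1/c=O(1)$. The constants $C$ in this notation do not depend on $C_1$. We choose $C_1$ last, so every quantity $O(\varepsilon)$ is as small as needed compared with every $c$.

*The unperturbed configuration.* For a light node, take
$$x_i=\delta\hat x_i,\quad y_i=\delta\hat y_i,\quad P_i=Q_i=1,\quad \phi_i=-\alpha|x_i-y_i|^2,\quad\psi_i=-\beta|x_i-y_i|^2.$$
For the heavy nodes, take $P_\pm=P$, $Q_\pm=Q$, and
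$$x_\pm=\delta\big(\pm\tfrac72+\tfrac{\mathrm i}2\big)\pm a,\quad y_\pm=\delta\big(\pm\tfrac72+\tfrac{\mathrm i}2\big)\pm b,\quad\phi_\pm=2ab-a^2,\quad\psi_\pm=-b^2.$$
At every node, $P_ie^{\phi_i/\alpha}=Q_ie^{\psi_i/\beta}=:w_i$. Here $w_\pm=W$, and $w_i=1+O(\delta^2)$ for light $i$.

Define the slacks $c_{ij}=\phi_i+\psi_j+|x_i-y_j|^2$. Then $c_{ii}=0$. The slacks between light nodes are $\delta^2$ times the numbers in Lemma 4.3(2). For light $i$, direct expansion gives
$$c_{i,\pm}=2b\delta\big(\tfrac72\mp\operatorname{Re}\hat x_i\big)+O(\delta^2),\qquad c_{\pm,i}=2ab+O(\delta),\qquad c_{\pm,\mp}=4ab+O(\delta).$$
Moreover, $c_{i,\pm}=0$ exactly when $i$ is the connecting edge at $\pm$. Thus the slack vanishes on the arcs and is at least $c\delta^2$ for all other $i\ne j$.

*Inserting supplies and costs.* Let $\theta_i=O(\eta)$ solve
$$w_i\big(e^{\theta_i/\alpha}-e^{-\theta_i/\beta}\big)=\eta s_i.$$
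Replace $(\phi_i,\psi_i)$ by $(\phi_i+\theta_i,\psi_i-\theta_i)$. Then move each double point $x_e=y_e$ so that both of its arcs have slack $\varepsilon\eta C_{ev}$.

This last step asks for an intersection point of two circles whose squared radii have changed by $O(\eta)$. The original circles cross transversally by Lemma 4.3(3) and (4). So the point moves by $O(\eta/\delta)$. The slacks between light nodes change by $O(\eta)=O(\varepsilon\delta^2)$, and the other slacks change by $O(\eta/\delta)=O(\varepsilon\delta)$.

Keeping the same letters for the new data, we have $c_{ii}=0$ and
$$c_{ij}=\varepsilon\eta C_{ij}\ \text{ on arcs},\qquad c_{ij}\ge c\delta^2\ \text{ for all other }i\ne j,\qquad c_{\pm,j}\ge ab\ \text{ for }j\neq\pm.\tag{1}$$
The last inequality concerns each heavy node and every node $j$ different from it.

Since $\sum s_i=0$, the sums $\sum P_ie^{\phi_i/\alpha}$ and $\sum Q_ie^{\psi_i/\beta}$ have a common value $Z=Z_0+O(\delta)$. Let $\mu_i$ and $\nu_i$ be their terms divided by $Z$. Then
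$$\mu_i-\nu_i=\frac{\eta s_i}Z,\qquad \mu_\pm,\nu_\pm=\frac p2+O(\delta),\qquad\sum_i(\nu_iy_i-\mu_ix_i)=O(\delta\eta).\tag{2}$$

To check the last estimate, note that each edge contributes $(\nu_e-\mu_e)x_e=O(\delta\eta)$. A light vertex contributes $w_v(y_v-x_v)/Z+O(\delta\eta)$, and the main terms cancel in pairs. The two heavy nodes have equal supplies, so together they contribute $(\nu_+-\mu_+)\delta\mathrm i=O(\delta\eta)$.

### 4.3. Estimating the energy.

Put
$$F=\log(E/Z),\qquad\kappa=\frac{\eta}{Z\chi},\qquad\Delta=\frac{\varepsilon\eta^2}Z.$$
For $t_1=\kappa\tau$, the choice of $\varepsilon$ gives
$$\chi t_1=\eta\tau/Z,\qquad(pS-1)t_1^2=2\Delta\tau^2(1+O(\delta)).\tag{3}$$
The term $2\Delta\tau^2$ will cancel the parabola in Lemma 4.2.

**Lemma 4.5.** *If $\tau\in R\cap R'$, then $F(\kappa\tau,0)\ge-\Delta(C_0+O(\varepsilon))$.*

*Proof.* Let $t=(\kappa\tau,0)$. Leave the light masses unchanged, and set
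$$\mu_\pm'=\mu_\pm\mp pat_1/\alpha,\qquad\nu_\pm'=\nu_\pm\pm pbt_1/\beta.$$
By (2) and (3), $\mu_i'-\nu_i'=\eta s_i(\tau)/Z$ for every node.

Let $\pi$ on the arcs be $\eta/Z$ times the flow of Lemma 4.2(i). Let it vanish at the other off-diagonal positions. Choose $\pi_{ii}$ so that the row sums are $\mu'$. These diagonal entries are positive, since $\mu_i'\ge c$ and the off-diagonal entries are $O(\eta)$. The column sums are then $\nu'$.

Substituting $|x_i-y_j|^2=c_{ij}-\phi_i-\psi_j$ in Lemma 2.1(iii) gives
$$F(t)\ge-t_1^2-\sum\pi_{ij}c_{ij}+2t\cdot\sum(\nu_i'y_i-\mu_i'x_i)-\alpha\sum\mu_i'\log\frac{\mu_i'}{\mu_i}-\beta\sum\nu_i'\log\frac{\nu_i'}{\nu_i}.$$
The first sum equals $\Delta(C_0+2\tau^2)$. Up to $O(\delta\eta^2)$, the next term is $2pSt_1^2$, and the two entropy terms together contribute $-pSt_1^2$. Now apply (3) and $\delta\eta^2=O(\varepsilon\Delta)$. ∎

**Lemma 4.6.** *If $\tau=t_1/\kappa$ is at distance at least $1/2$ from $R$ or from $R'$, then*
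$$F(t)\le-\Delta\Big(C_0+\frac1{4k}-O(\varepsilon)\Big).$$
*Also, $F(t)\le-|t|$ for $|t|\ge r_1:=2(D_X+D_Y)+1$.*

*Proof.* Call $u\in\mathbb R^I$ *admissible* if $u_j-u_i\le c_{ij}$ for all $i,j$. Then $(\phi+u,\psi-u)$ is feasible, so Lemma 2.1(i) gives
$$F(t)\le-|t|^2+\alpha\log\sum\mu_ie^{(u_i-2t\cdot x_i)/\alpha}+\beta\log\sum\nu_ie^{(2t\cdot y_i-u_i)/\beta}.\tag{4}$$
By (1), $u=0$ is admissible. This proves the last assertion, because $|x_i|\le D_X$ and $|y_i|\le D_Y$.

For $|t|,\|u\|_\infty\le1$, expand the two logarithms to second order. By (2), the first-order terms add up to $\frac\eta Z\sum s_iu_i+O(\delta\eta|t|)$. With respect to $\mu$,
$$\operatorname{Var}(t\cdot x)=pa^2t_1^2+O(\delta|t|^2),$$
$$\operatorname{Cov}(u,t\cdot x)=\tfrac p2at_1(u_+-u_-)+O(\delta|t|\|u\|_\infty).$$
The same formulas hold for $\nu,y,b$. Hence
$$\begin{aligned}F(t)\le{}&-t_2^2+(pS-1)t_1^2+\frac\eta Z\sum s_iu_i-\chi t_1(u_+-u_-)\\&+O\big(\|u\|_\infty^2+\delta|t|^2+\delta\eta|t|+|t|^3\big).\end{aligned}\tag{5}$$
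We treat three ranges of $t$.

*Intermediate translations.* Let $u$ equal $-\vartheta|t_1|$ at the source if $t_1>0$, and at the sink otherwise. Let it vanish at the other nodes. By (1), $u$ is admissible if $0<\vartheta\le ab$ and $|t|\le1$. Since $u_+-u_-=\vartheta t_1$, Eq. (5) gives
$$F(t)\le-t_2^2-\chi\vartheta t_1^2+O\big((\vartheta^2+\varepsilon+|t|)|t|^2+\eta|t|\big).$$
Choose $\vartheta$ small and then $r_0$ small, with $1/\vartheta$ and $1/r_0$ both $O(1)$. We obtain $F(t)\le-c|t|^2+O(\eta|t|)$ for $|t|\le r_0$. So there is $T=O(1)$ such that $F(t)\le-\eta^2$ for $T\eta\le|t|\le r_0$.

*Large translations.* For $r_0\le|t|\le r_1$, use (4) with $u=0$:
$$F(t)\le-|t|^2+\alpha\log\Big(1-p+p\cosh\frac{2at_1}\alpha\Big)+\beta\log\Big(1-p+p\cosh\frac{2bt_1}\beta\Big)+O(\delta).$$
Since $p\ge1/2$, comparison of Taylor coefficients gives
$$1-p+p\cosh z\le e^{pz^2/2}-z^4/96.$$
Therefore $F(t)\le-t_2^2-ct_1^4+O(\varepsilon)\le-\eta^2$.

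As $\eta^2\ge\Delta(C_0+1)$, the claim is proved for all $|t|\ge T\eta$.

*Small translations.* If $|t|\le T\eta$, then $\tau=O(1)$. Take $U=O(1)$ from Lemma 4.2(ii), and put $u=\varepsilon\eta U$. It is admissible by (1): on the arcs by the choice of $U$, and elsewhere because $O(\varepsilon\eta)<c\delta^2$.

By (3), the terms of (5) that are linear in $u$ add up to $\Delta\sum s_i(\tau)U_i$. The error term is $O(\varepsilon^2\eta^2)=O(\varepsilon\Delta)$. Thus
$$F(t)\le\Delta\big(2\tau^2-C_0-2\tau^2-G(\tau)+O(\varepsilon)\big).$$
Finally, $G(\tau)\ge1/(4k)$ by assumption. ∎

*Proof of Theorem 4.1.* Replace each heavy point by $P$ or $Q$ coincident unit-weight points. This does not change $E$: a correspondence can be split evenly, and merging copies cannot decrease $L$, by Hölder's inequality.

Next, move every point by at most $\eta^3$ so that the points of each set are distinct and rational. Each exponent in $L$ changes by $O(\eta^3(1+|t|))$, and hence so does $\log E$. For $|t|\le r_1$ this is $O(\varepsilon\Delta)$. For $|t|\ge r_1$ it is absorbed by the bound $F\le-|t|$.

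Properties 1 and 2 now follow from Lemmas 4.5 and 4.6. Take $E_1$ and $E_0$ to be rationals within $\eta^3$ of
$$Ze^{-\Delta(C_0+1/(12k))}\quad\text{and}\quad Ze^{-\Delta(C_0+1/(6k))},$$
respectively. Their difference is at least $2^{-C\ell}$, where $C$ now depends on $C_1$. The cardinalities are $2P+N_0$ and $2Q+N_0$. The diameters are at most $2a+O(\delta)<D_X$ and $2b+O(\delta)<D_Y$.

The Hessian of the logarithm of the KC energy is $-2\,\mathrm{Id}+4\operatorname{Cov}(y-x)$, with weights proportional to $e^{-|x_i+t-y_j|^2}$. All points lie within $O(\delta)$ of the real axis. So, up to factors $1+O(\delta)$ that are uniform in $t$, the weights have the form
$$\omega_{ij}=A_iB_j\exp(2\operatorname{Re}x_i\operatorname{Re}y_j).$$
The expression $\omega_{ij}\omega_{i'j'}-\omega_{ij'}\omega_{i'j}$ has the sign of $\operatorname{Re}(x_i-x_{i'})\operatorname{Re}(y_j-y_{j'})$. Hence $\operatorname{Re}x$ and $\operatorname{Re}y$ have nonnegative covariance under $\omega$. Every directional variance of $y-x$ is therefore at most
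$$a^2+b^2+O(\delta)\le\beta S/2+O(\delta)<1/2.$$
So the KC energy is strictly log-concave.

Finally, Appendix B finds $a$ by bisection. All other numbers come from $a$ by arithmetic, elementary functions and the monotone equations for $\theta_i$. These are composed to bounded depth and have condition numbers at most $2^{C\ell}$. For rational $\alpha$, the required $C\ell$ bits can thus be computed in polynomial time. ∎

## 5. Local maxima, algorithms, complexity.

*Proof of Theorem 1.1(b).* Apply Theorem 4.1 with $h_l=h_l'=2^l$, so that $\ell\le Ck$. The set $R=R'$ has $2^k$ elements, spaced $4$ apart. For each $\tau\in R$ we have $E(\kappa\tau,0)\ge E_1$, while $E\le E_0$ on both lines $t_1=\kappa(\tau\pm1)$. The points $(\kappa\tau,0)$ therefore lie in different components of $\{E>E_0\}$. Since $\max E\le m^\alpha n^\beta\le Ck$, we have $E_1-E_0\ge2^{-Ck}\max E$ after enlarging $C$. ∎

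*Proof of Theorem 1.2.* PARTITION asks whether given positive integers $g_1,\dots,g_k$ satisfy $\sum\pm g_l=0$ for some choice of signs. It is NP-complete [7], and instances with bounded $k$ can be solved directly. Following the idea of [6], put
$$B=1+\sum g_l,\qquad h_l=2^lB+g_l,\qquad h_l'=2^lB.$$
Both sequences satisfy the growth condition.

An equality $\sum\epsilon_lh_l=\sum\epsilon_l'h_l'$ makes $\sum\epsilon_lg_l$ a multiple of $B$, hence zero. Conversely, $\sum\epsilon_lg_l=0$ gives such an equality with $\epsilon'=\epsilon$. So $R\cap R'\ne\emptyset$ exactly for the solvable instances, and for these Theorem 4.1 gives $\max E\ge E_1$. Otherwise $R$ and $R'$ are disjoint sets of integers. Every real number is then at distance at least $1/2$ from one of them, so $\max E\le E_0$. ∎

The method of [4] updates $\Gamma^+$, $\Gamma^-$ and the transformation in turn. The first two updates are block maximizations. For a translation, the weighted least squares step [4, Eq. (30)] replaces $t$ by the mean of the vectors $y_j-x_i$, weighted by the terms of $L$.

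**Corollary 1.** *For the point-sets of Theorem 1.1(b), there are $2^k$ disjoint strips of translations with the following property. For each strip, there is a nonempty relatively open set of initial data $(\Gamma^+,\Gamma^-,t)$, with positive matrices, from which this iteration never leaves the strip.*

*Proof.* Use the strips $|t_1/\kappa-\tau|<1$ for $\tau\in R$. Take initial data with $t$ in the strip and $L>E_0$. The matrix updates do not decrease $L$.

By $e^{-r}\ge e^{-\bar r}(1-r+\bar r)$, the function $L(\Gamma^+,\Gamma^-,\cdot)$ lies above a concave quadratic that touches it at the current translation. The new translation maximizes this quadratic. Hence $E\ge L>E_0$ on the whole segment between the two translations. This segment cannot meet the boundary of the strip. ∎

**Remark 1 (Depth of the maxima).** The maxima in Theorem 1.1(b) must be exponentially shallow. The function $\log E(t)+|t|^2$ is a maximum of convex functions, hence convex. At a local maximizer $t_*$, this gives
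$$E(t)\ge E(t_*)e^{-|t-t_*|^2}\quad\text{for all }t.$$
So each component counted by $\mathcal N_\zeta$ contains an open ball of radius $\sqrt\zeta$ centered at a local maximizer. All local maximizers lie in the convex hull of $Y-X$, and therefore $\mathcal N_\zeta\le C\zeta^{-d/2}$.

In the plane, our examples have a power of $1/\zeta$ maxima of depth $\zeta$ and use only $O(\log(1/\zeta))$ points. This is optimal up to the value of the exponent. The same inequality shows that a grid of $O(1/\zeta)$ translations gives $\max E$ within a factor $1-\zeta$. Exponential accuracy is thus essential in Theorem 1.2, unless P = NP.

**Remark 2.** Theorem 1.1(c) counts maxima of a prescribed depth. We do not prove a polynomial bound on the total number of local maxima on the line.

## Appendix A. Proof of Lemma 4.3.

Let $\rho=\sqrt{13}/4$ and $\lambda=\rho/\sqrt\beta$. Since $1/2\le\beta<1$, we have $0.9<\rho<\lambda<1.3$. Put $\omega_l=(\mathrm i/5)^{k-l}$. We first draw one block, centered at $0$:
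$$\hat y(v_l^\pm)=\pm\omega_l,\qquad\hat x(v_l^\pm)=\pm(1+\lambda)\omega_l\ \ (l<k),\qquad\hat x(v_k^\pm)=\pm(1+\mathrm i\lambda).$$

To each node attach the disc with center $\hat y_i$ and radius $\varrho_i=\sqrt\beta\,|\hat x_i-\hat y_i|$. This radius is $\rho|\omega_l|$ for a vertex of level $l$, and zero for an edge.

Place the four edges between levels $l-1$ and $l$ at the points $\omega_{l-1}(\pm\frac14\pm\frac{\mathrm i}2)$. The point $\frac14+\frac{\mathrm i}2$ lies on both circles $|z-1|=\rho$ and $|z-5\mathrm i|=5\rho$. By symmetry, we can assign the four points to the four edges so that each lies on the circles of its two endpoints.

Translate the first block by $-7/4$. Draw the second block as its mirror image in the imaginary axis, with the labels $\pm$ exchanged. Place the connecting edges at
$$-\tfrac72+\tfrac{\mathrm i}2,\qquad-\tfrac{\mathrm i}2,\qquad\tfrac72+\tfrac{\mathrm i}2.$$
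The top discs have centers $\pm\frac34$ and $\pm\frac{11}4$, and $(\frac34)^2+(\frac12)^2=\rho^2$. So these points also lie on the required circles.

Properties 1 and 4 are now clear. The determinants in property 3 have absolute value $\frac{13}4|\omega_{l-1}|^2$ inside a block, and $\frac34$ at $-\frac{\mathrm i}2$.

For property 2, let $\Pi_j(z)=|z-\hat y_j|^2-\varrho_j^2$ be the power of $z$ with respect to disc $j$. Outside the disc, it is at least the squared distance to the disc. The number in property 2 equals
$$\Pi_j(\hat x_i)-\tfrac\alpha\beta\varrho_i^2\ \ge\ \Pi_j(\hat x_i)-\varrho_i^2,$$
and it vanishes on the arcs.

First let $i$ and $j$ lie in the same block. After division by a suitable $\omega_l$, the vertex discs have centers $\pm(5\mathrm i)^q$ and radii $\rho5^q$, and the edges are at $(5\mathrm i)^q(\pm\frac14\pm\frac{\mathrm i}2)$, with $q\in\mathbb Z$. Write $\Lambda=5^q$. By symmetry there are three cases.

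*Case 1: $\hat x_i=\frac14+\frac{\mathrm i}2$ and $\varrho_i=0$.* The powers with respect to discs centered on the positive real and positive imaginary half-axes are
$$\frac{(3\Lambda-5)(\Lambda-1)}{16}\ \ (q\text{ even}),\qquad\frac{(3\Lambda-1)(\Lambda-5)}{16}\ \ (q\text{ odd}).$$
They vanish for $q=0,1$ and exceed $1/10$ otherwise. The remaining vertex discs give at least $5/16$. The other edges are at distance greater than $0.4$.

*Case 2: $\hat x_i=z=1+\lambda\in(1.9,2.3)$ and $\varrho_i^2=13/16$.* Discs centered off the positive real half-axis give power at least $z^2$. Those centered on it give $z^2+\Lambda(3\Lambda/16-2z)$. This exceeds $3$ both for $\Lambda\le1/25$ and for $\Lambda\ge25$. Edges with $q\le0$ have modulus less than $0.56$. Edges with $q\ge1$ are at distance at least $5/4$ from the real axis. So every power with $j\ne i$ exceeds $3/2$.

*Case 3: $\hat x_i=1+\mathrm i\lambda$ and $\varrho_i^2=13/16$.* The other top disc gives power greater than $4$. All lower discs and edges lie in $|z|\le0.39$, while $|\hat x_i|>1.34$. They give power greater than $0.9$.

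In each case the required margin is an absolute constant times $|\omega_l|^2\ge25^{-k}$.

It remains to compare different blocks and the connecting edges. Use coordinates centered at the first block. Its points $\hat x_i$, apart from $\pm(1+\mathrm i\lambda)$, satisfy $|\hat x_i|\le0.46$. The discs of the second block lie in $\operatorname{Re}z\ge1.59$. All of them lie in $\operatorname{Re}z\ge3.1$, except the top disc centered at $5/2$. That disc gives power greater than $9/4$ at $1+\mathrm i\lambda$.

The connecting edges are at $\pm(\frac74-\frac{\mathrm i}2)$ and $\frac{21}4+\frac{\mathrm i}2$. Each is at distance greater than $1$ from every other point $\hat x_i$. Each is also at distance greater than $1$ from every disc other than its own and those of its endpoints. Thus all remaining powers exceed $1$, while $\varrho_i^2\le13/16$. The mirror symmetry covers the second block. ∎

## Appendix B. Proof of Lemma 4.4.

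The function $(2ab-a^2)/\alpha+b^2/\beta$ is strictly increasing in $b>0$. So at some point $(a_0,b_0)\in\Omega$ it equals $\log(Q_0/P_0)$, with $P_0,Q_0$ positive integers. By the quadratic formula, its level curve through this point continues as a positive analytic graph $b(a)$ for $a\ge a_0$. Moreover, $b(a)/a$ has a positive limit as $a\to\infty$.

Along the curve, put
$$H(a)=2Q_0e^{-b^2/\beta}(S-1).$$
This function is analytic, positive at $a_0$, and tends to zero at infinity. It is therefore not constant on any interval. Choose rationals $a_1<a_2$ such that the arc over $[a_1,a_2]$ lies in $\Omega$ and $H(a_1)\ne H(a_2)$.

For large $k$ there is a positive integer $j\le Ck$ such that $N_0/j$ lies in the middle third between $H(a_1)$ and $H(a_2)$. Take $(P,Q)=j(P_0,Q_0)$. The first identity of the lemma holds along the whole arc, and
$$pS-1=\frac{H(a)-N_0/j}{2Q_0e^{-b^2/\beta}+N_0/j}.$$
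Uniformly in $k$, the right side is Lipschitz in $a$ and takes values of opposite signs, bounded away from zero, at the endpoints. For small $\xi$, bisection therefore finds a rational $a$ with $\xi\le pS-1\le2\xi$ in at most $C\log(1/\xi)$ steps. ∎
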